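# Optimal Convergence Exponents of Deterministic Newton-Type Algorithms for Convex Quadratic Problems with Smoothing Hessians and Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many Newton systems a deterministic algorithm must solve to minimize a convex quadratic functional subject to pointwise bounds. The Hessian is the sum of a known nonnegative multiplication operator and a positive semidefinite operator that maps $L^p$ into its dual, $1\le p\le2$. An accelerated trust-region interior-point algorithm with affine scaling reaches objective accuracy $\varepsilon$ with $O(\varepsilon^{-p/(6-p)}\log^4(1/\varepsilon))$ linear solves and Hessian products. The bound is global and independent of the mesh. It requires neither strict complementarity nor coercivity. In function space, no deterministic algorithm that accesses the smoothing part only through such solves and products has a better exponent. For bounded Hessian kernels, the optimal error after $N$ operations is therefore $N^{-5}$ up to logarithms, whereas deterministic gradient methods cannot improve on $N^{-3}$.

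**Key words.** Bound constraints, affine scaling, interior-point algorithms, trust-region methods, mesh independence, oracle complexity, optimal control.

**AMS subject classifications.** 49M15, 65K05, 90C20, 90C51, 90C60

## 1. Introduction

We study the number of linear systems needed to solve

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad f(u)=\langle c,u\rangle+\tfrac12\langle u,Hu\rangle+\tfrac12\langle u,\alpha u\rangle\\
&\text{subject to}\quad u\in\mathcal B=\{u\in L^2(\Omega):-1\le u\le1\}.
\end{aligned}
$$

Here $(\Omega,\mu)$ is a measure space with $\mu(\Omega)=1$, the function $\alpha$ is nonnegative and may vanish, and $H$ satisfies

$$0\le\langle v,Hv\rangle\le L\|v\|_p^2\qquad\text{for all }v\in L^2(\Omega)\tag{1}$$

with some $p\in[1,2]$. Linear-quadratic control problems with bounded controls take this form after an affine change of variables. For $p<2$, condition (1) expresses the smoothing effect of the state equation.

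Ulbrich, Ulbrich and Heinkenschloss [16] carried the affine-scaling method of Coleman and Li [6] over to function space. They proved global convergence, also for nonconvex objectives, for a large family of scalings. Their stated aim was to explain the performance of interior-point methods on discretized control problems. Their theorems contain no rate, and the proofs of first-order convergence apply equally to scaled gradient steps. Two questions remain. Do Newton systems give a global advantage that survives mesh refinement? What is the best that any choice of scaling can achieve?

We answer both questions for (P). The table gives the worst-case objective error of deterministic algorithms after $N$ operations with $H$. Logarithmic factors are omitted, and the worst case includes $\alpha=0$.

| Operations allowed | Lower bound (Theorem 7.1) | Upper bound (Theorem 6.5) |
|---|---|---|
| Products with $H$ | $LN^{-(1+2/p)}$ | not considered |
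| Products and Newton systems | $LN^{-(6/p-1)}$ | $LN^{-(6/p-1)}$ |

For $p=2$ both exponents equal 2, which accelerated projected gradients attain [1]. For every $p<2$, Newton systems give a strictly larger exponent. Our algorithm scales by multiplication operators, as in [16]. The lower bound allows arbitrary positive semidefinite scaling operators.

Smoothing is a standard hypothesis in the local theory of affine-scaling and semismooth Newton methods [7, 14], including the mesh-independence theorem of [8]. Function space interior-point methods are analyzed in [15, 18], and a globalized dual Newton method in [17]. These analyses use a positive regularization parameter or second-order sufficient conditions. In $\mathbb R^n$, path following needs $O(\sqrt n\log(1/\varepsilon))$ systems [10], a bound that grows with the mesh. The exponent $1+2/p$ also occurs for first-order minimization of quadratics over $\ell_p$ balls [9]. To our knowledge, no earlier mesh-independent bound under (1) has an exponent above $1+2/p$.

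The closest algorithmic work is the acceleration of ball-constrained Newton steps by Carmon et al. [4]. It builds on Monteiro and Svaiter [11] and is related to the width reduction of [5]. Its Newton steps require the Hessian to be nearly constant on a small ball. A barrier Hessian does not have this property on any $L^2$-ball, since a step of small norm can be large on a small set.

We show that, under (1), the Hessian of a dual problem does have this property on an affinely scaled ball. We combine this with a barrier subproblem that maintains centrality in an integral sense. We borrow the momentum damping of [3], the pointwise elimination of the control from [17, 18], and the idea of continuing a logarithmic barrier by a penalty from [2]. The lower bound adds a cancellation argument for linear solves to Nemirovsky's resisting oracle technique [12].

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2=L^2(\Omega)$. Integrals are taken with respect to $\mu$, and pointwise statements hold almost everywhere. We set

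$$|v|_H^2=\langle v,Hv\rangle,\qquad \frac1p+\frac1{p'}=1,\qquad \gamma=\frac2p-1,\qquad r=2+3\gamma=\frac6p-1.$$

From § 2 on, all constants hidden in $O(\cdot)$ are absolute.

The assumptions and the cost model are given in § 2. We introduce the barrier subproblem in § 3 and the algorithm in § 4. The estimate that uses smoothing is proved in § 5. Section 6 establishes the convergence rate, and § 7 proves the lower bounds.

## 2. Review of the Newton-like iteration and problem setting

We make two assumptions.

(A1) $c\in L^2$, $\alpha\in L^\infty$ and $\alpha\ge0$.

(A2) $H:L^2\to L^2$ is self-adjoint and satisfies (1) with known $L>0$ and $p\in[1,2]$.

Then $\|H\|\le L$, and (P) has a solution $\bar u$ by weak compactness. With $G=L+\|\alpha\|_\infty+\|c\|_2$ we have

$$\|\nabla f(u)\|_2\le G\quad(u\in\mathcal B),\qquad f(0)-f(\bar u)\le G.\tag{2}$$

**Example 2.1.** For the tracking functional $\frac12\|Su-y_d\|_Y^2$ we have $H=S^*S$. Thus (A2) holds if $S^*$ maps the Hilbert space $Y$ boundedly into $L^{p'}$. For distributed control of the Dirichlet problem for Poisson's equation on a bounded domain of dimension at most three, $S^*$ maps $L^2$ into $L^\infty$, so $p=1$. Any positive semidefinite integral operator whose kernel is bounded by $L$ also satisfies (1) with $p=1$. Restriction to piecewise constant controls preserves (1) with the same constants.

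**Definition 2.2.** In a *call*, an algorithm chooses $w\in L^2$ and a bounded self-adjoint operator $P\ge0$ on $L^2$. It receives $s$ and $Hs$, where

$$(I+PH)s=w.\tag{3}$$

The algorithm knows $c,\alpha,L,p$. It learns about $H$ only through calls.

Equation (3) is uniquely solvable, because $PH$ and $P^{1/2}HP^{1/2}$ have the same nonzero spectrum. The choice $P=0$ gives a product with $H$, and hence a gradient of $f$.

The affine-scaling step of [16, eq. (13)] solves

$$(d\,\nabla^2f+e)s=-d\,\nabla f(u)$$

for functions $d>0$ and $e\ge0$. This is (3) with $P=(\alpha+e/d)^{-1}$ whenever that function is bounded, in particular whenever $\alpha$ is a positive constant. Barrier terms and trust-region multipliers only change the denominator of $P$. A semismooth Newton step has $P=\alpha^{-1}$ on the inactive set and $P=0$ elsewhere.

Apart from calls, our algorithm uses only integrals and pointwise operations. The latter include the solution of a monotone scalar equation.

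## 3. Affine scaling and the barrier subproblem

### 3.1. A modified barrier

For $\kappa\ge8$, define $\psi\in C^2(\mathbb R)$ by

$$\psi(t)=-\log t\quad(t\ge\tfrac12),\qquad
\psi''(t)=4\exp\big(\kappa\min\{\tfrac12-t,\tfrac14\}\big)\quad(t\le\tfrac12).$$

**Lemma 3.1.** *The function $\log\psi''$ is $\kappa$-Lipschitz, and $0<\psi''\le4e^{\kappa/4}$. For $t\in\mathbb R$, $\tilde t=\max\{t,1/4\}$ and $t'\ge1/2$,*

$$\psi(t)\ge-\log\tilde t+2e^{\kappa/4}(\tilde t-t)^2,\tag{4}$$

$$-\psi'(t)(t'-t)\ge t'/\tilde t-1+4e^{\kappa/4}(\tilde t-t)^2.\tag{5}$$

*Proof.* See the appendix. □

### 3.2. The subproblem

Phase $k\ge0$ of the algorithm starts from a point $u_k$ with $1-|u_k|\ge4^{-k}$. We suppress the index $k$ in the definitions

$$\eta=G(3/4)^k,\qquad\kappa=8(k+1),\qquad d=1-|u_k|,\qquad t_\pm(u)=\frac{1\pm u}{1\pm u_k}.$$

Steps are measured in the affinely scaled inner product $(v,w)_d=\int vw/d$. Its norm satisfies $\|v\|_2\le\|v\|_d$.

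The phase approximately minimizes, over all of $L^2$,

$$F(u)=f(u)+\eta\sum_\pm\int\psi(t_\pm(u))+\frac\eta2\|u-u_k\|_d^2.\tag{6}$$

We write $F(u)=q(u)+\int\varphi(x,u(x))$, where $q(u)=\langle c,u\rangle+\frac12|u|_H^2$. Primes on $\varphi$ refer to its second argument, and we usually omit $x$.

**Lemma 3.2.** *In the norm $\|\cdot\|_d$, the function $F$ is $\eta$-strongly convex and its gradient is $\eta e^\kappa$-Lipschitz. Moreover,*

$$\varphi''(x,t)\le3\varphi''(x,t')\qquad\text{if }|t-t'|\le d(x)/\kappa.\tag{7}$$

*Proof.* We have

$$\varphi''=\alpha+\frac\eta d+\eta\sum_\pm\frac{\psi''(t_\pm)}{(1\pm u_k)^2}.$$

This gives strong convexity. Since $1\pm u_k\ge d$, Lemma 3.1 gives (7). The Lipschitz constant is at most $G+\eta+8\eta e^{\kappa/4}4^k\le\eta e^\kappa$. □

Let $\bar z$ be the minimizer of $F$. It need not be feasible. We therefore use the pointwise projection $\Pi$ onto the smaller box

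$$\{u:t_\pm(u)\ge1/4\}=u_k+\tfrac34(\mathcal B-u_k).$$

Every point of this box satisfies $1-|u|\ge4^{-(k+1)}$.

## 4. The algorithm

The remaining parameters of phase $k$ are

$$T=\max\Big\{1,\Big(\frac{36\kappa^2L}{\eta}\Big)^{1/r}\Big\},\qquad
\rho=T^{-3/2},\qquad\lambda_0=\eta T^2,\qquad\varepsilon_k=\frac{\eta e^{-2\kappa}}T.$$

They satisfy

$$L(6\kappa\rho)^{2\gamma}\le\lambda_0,\qquad \varepsilon_k\le\lambda_0\rho^2=\eta/T.\tag{8}$$

The following count, with logarithms omitted, motivates these choices. An accelerated proximal method finishes a phase in $T$ steps if it can compute steps with weight $\eta T^2$ up to length $T^{-3/2}$. Such a step changes the barrier curvature substantially only on a set $Z$ with $\int_Zd\lesssim T^{-3}$. On that set, $H$ has scaled norm at most $LT^{-3\gamma}$. The proximal term dominates it when $\eta T^{2+3\gamma}\ge L$.

### 4.1. A Newton-like iteration

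Fix $v\in L^2$ and $\lambda\ge\lambda_0$, and set

$$F_\lambda(u)=F(u)+\frac\lambda2\|u-v\|_d^2,\qquad
\varphi_\lambda(u)=\varphi(u)+\frac{\lambda(u-v)^2}{2d}.$$

For $w\in L^2$, define $U_\lambda(w)\in L^2$ by the pointwise equation

$$\varphi_\lambda'(U_\lambda(w))+c+Hw=0.$$

The minimizer of $F_\lambda$ is the fixed point of $U_\lambda$. We approach it by the iteration

$$s+\frac{Hs}{\varphi_\lambda''(v)}=U_\lambda(w)-w,\qquad w\leftarrow w+\frac s3.\tag{9}$$

The linear system has the form (3), with $P$ a multiplication operator.

### 4.2. Trust-region globalization

We lower $\lambda$ until it reaches $\lambda_0$ or the step reaches length $\rho$.

**Algorithm 4.1 (Trust-region step at $v$).**

1. Set $w=v$. Let $\lambda$ be the smallest of $\lambda_0,2\lambda_0,4\lambda_0,\dots$ with $\lambda\rho\ge\|d^{1/2}\nabla F(v)\|_2$.
2. While $\frac12|U_\lambda(w)-w|_H^2>\varepsilon_k$, perform (9).
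3. If $\lambda=\lambda_0$ or $\|U_\lambda(w)-v\|_d\ge\rho$, return $u=U_\lambda(w)$ and $\lambda$. Otherwise halve $\lambda$ and go to step 2.

### 4.3. Formulation of the algorithm

**Algorithm 4.2 (Accelerated trust-region interior-point algorithm).**

1. Set $u_0=0$.
2. For $k=0,1,\dots$:
   - 2.1. Form (6). Set $y=z=u_k$ and $\tau=1/T$.
   - 2.2. Repeat the following $\lceil16\kappa T\rceil$ times. Set $v=(y+\tau z)/(1+\tau)$, compute $(u,\lambda)$ by Algorithm 4.1, set $\theta=\lambda_0/\lambda$, and update
   $$y\leftarrow\frac{\theta(1+\tau)u+(1-\theta)y}{1+\theta\tau},\qquad
   z\leftarrow\frac{z+T(u-v)+\theta\tau u}{1+\theta\tau}.$$
   - 2.3. Set $u_{k+1}=\Pi y$.

The iterates $u_k$ are strictly feasible, with $1-|u_k|\ge4^{-k}$. The auxiliary points within a phase may leave $\mathcal B$.

## 5. Norm estimates

**Lemma 5.1.** *For every $s\in L^2$ and every measurable set $Z$,*

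$$\int_Zd\,(Hs)^2\le L\Big(\int_Zd\Big)^\gamma|s|_H^2.$$

*Proof.* By the Cauchy–Schwarz inequality and (1), $|\langle v,Hs\rangle|\le\sqrt L\|v\|_p|s|_H$ for all $v\in L^2$. Hence $\|Hs\|_{p'}^2\le L|s|_H^2$.

Since $\gamma+2/p'=1$, Hölder's inequality bounds the left side of the assertion by $\|d\,1_Z\|_{1/\gamma}\|Hs\|_{p'}^2$. The claim follows from $d\le1$ and $0\le\gamma\le1$. □

For $u\in L^2$, define the positive semidefinite form

$$Q_u(s,s')=\langle s,Hs'\rangle+\int\frac{(Hs)(Hs')}{\varphi_\lambda''(u)},\qquad Q_u(s)=Q_u(s,s).$$

It will be the Hessian of the dual problem. The next lemma compares these forms without any pointwise bound on $u-v$.

**Lemma 5.2.** *If $\lambda\ge\lambda_0$ and $\|u-v\|_d\le6\rho$, then*

$$\tfrac13Q_v(s)\le Q_u(s)\le3Q_v(s)\qquad\text{for all }s\in L^2.$$

*Proof.* Let $Z=\{|u-v|>d/\kappa\}$. On $Z$ we have $d\le\kappa^2(u-v)^2/d$, so $\int_Zd\le(6\kappa\rho)^2$. Since $\varphi_\lambda''\ge\lambda/d$, Lemma 5.1 and (8) give

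$$\int_Z\frac{(Hs)^2}{\varphi_\lambda''(u)}\le\frac{L(6\kappa\rho)^{2\gamma}}\lambda|s|_H^2\le|s|_H^2.$$

Outside $Z$, (7) gives $1/\varphi_\lambda''(u)\le3/\varphi_\lambda''(v)$. Thus $Q_u(s)\le3Q_v(s)$. The other inequality follows by exchanging $u$ and $v$. □

## 6. The global convergence rate

We analyze the loops from the inside out. For fixed $v$ and $\lambda$, let $z_\lambda$ minimize $F_\lambda$. Linearizing $q$ at $w$ gives the lower model

$$m_w(u)=q(w)+\langle\nabla q(w),u-w\rangle+\int\varphi(u)=F(u)-\tfrac12|u-w|_H^2.$$

Define the dual value and the dual error by

$$\Theta_\lambda(w)=\min_u\Big\{m_w(u)+\frac\lambda2\|u-v\|_d^2\Big\},\qquad
\delta_\lambda(w)=F_\lambda(z_\lambda)-\Theta_\lambda(w).$$

The minimum is attained at $U_\lambda(w)$. Strong convexity gives

$$m_w(u)+\frac\lambda2\|u-v\|_d^2\ge\Theta_\lambda(w)+\frac\lambda2\|u-U_\lambda(w)\|_d^2.\tag{10}$$

Taking $u=z_\lambda$ in (10), and using $F_\lambda(z_\lambda)\le F_\lambda(U_\lambda(w))$, we obtain

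$$\frac\lambda2\|U_\lambda(w)-z_\lambda\|_d^2\le\delta_\lambda(w)\le\frac12|U_\lambda(w)-w|_H^2.\tag{11}$$

In particular, $\delta_\lambda(z_\lambda)=0$.

Up to a constant, $\delta_\lambda(w)$ equals $\frac12|w|_H^2+\int\varphi_\lambda^*(-c-Hw)$, where the convex conjugate is taken pointwise. The conjugate is $C^2$, and its second derivative lies in $(0,1/\lambda]$. By dominated convergence, the convex function $\delta_\lambda$ is $C^2$ along every line, with

$$\delta_\lambda'(w)s=\langle w-U_\lambda(w),Hs\rangle,\qquad
\delta_\lambda''(w)[s,s]=Q_{U_\lambda(w)}(s).\tag{12}$$

We always have $Q_u(s)\le(1+L/\lambda)|s|_H^2$. Applying this to $0\le\delta_\lambda(w+s)$ with $s=(U_\lambda(w)-w)/(1+L/\lambda)$ gives

$$\tfrac12|U_\lambda(w)-w|_H^2\le(1+L/\lambda)\,\delta_\lambda(w).\tag{13}$$

**Lemma 6.1.** *Let $\lambda\ge\lambda_0$, and start iteration (9) at a point $w$ with*

$$\|U_\lambda(w)-v\|_d\le2\rho,\qquad\delta_\lambda(w)\le2\lambda\rho^2.\tag{14}$$

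*Then every iteration multiplies $\delta_\lambda$ by at most $8/9$.*

*Proof.* By (11) and (14), $\|z_\lambda-v\|_d\le4\rho$. On the convex set $\mathcal L=\{\delta_\lambda\le2\lambda\rho^2\}$, (11) therefore gives $\|U_\lambda(\cdot)-v\|_d\le6\rho$. By Lemma 5.2, the second derivative in (12) lies between $Q_v/3$ and $3Q_v$ on $\mathcal L$.

Let $w\in\mathcal L$, and let $s$ solve (9). Then $\delta_\lambda'(w)s'=-Q_v(s,s')$ for all $s'$. Expansion along the segment from $w$ to $z_\lambda$ gives

$$0\ge\delta_\lambda(w)-Q_v(s,z_\lambda-w)+\tfrac16Q_v(z_\lambda-w)\ge\delta_\lambda(w)-\tfrac32Q_v(s).$$

If $Q_v(s)=0$, then $Hs=0$ and the dual error is zero before and after the step.

Otherwise, $\delta_\lambda(w+ts)<\delta_\lambda(w)$ for small $t>0$. Until this function returns to its initial value, the points $w+ts$ stay in $\mathcal L$, and

$$\delta_\lambda(w+ts)\le\delta_\lambda(w)-(t-\tfrac32t^2)Q_v(s).$$

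It therefore cannot return before $t=2/3$. At $t=1/3$ we obtain

$$\delta_\lambda(w+s/3)\le\delta_\lambda(w)-\tfrac16Q_v(s)\le\tfrac89\delta_\lambda(w).\qquad\square$$

**Lemma 6.2.** *If $\|v-\bar z\|_d^2\le12\kappa$, then Algorithm 4.1 terminates after $O(\kappa^2)$ calls. Its output satisfies*

$$F(u')\ge F(u)-\varepsilon_k+\lambda(v-u,u'-u)_d+\frac\eta2\|u'-u\|_d^2\qquad\text{for all }u'\in L^2.\tag{15}$$

*Proof.* We first show that (14) holds whenever step 2 is entered.

For fixed $w$ and $x$, the number $U_\lambda=U_\lambda(w)(x)$ solves $h(U_\lambda)+\lambda(U_\lambda-v)/d=0$, where $h=\varphi'+c+Hw$ is increasing. As $\lambda$ grows, $U_\lambda$ moves monotonically from the zero of $h$ towards $v$. Hence $\lambda|U_\lambda-v|=d|h(U_\lambda)|$ is nondecreasing in $\lambda$ and at most $d|h(v)|$.

At the first entry we have $w=v$ and $h(v)=\nabla F(v)$. Put $g=\|d^{1/2}\nabla F(v)\|_2$. Then

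$$\|U_\lambda(v)-v\|_d\le g/\lambda\le\rho,\qquad
\delta_\lambda(v)\le F(v)-\Theta_\lambda(v)\le\frac{g^2}{2\lambda}\le\frac{\lambda\rho^2}2.$$

At a later entry, the preceding parameter was $2\lambda$. By step 3 and (11), $\|U_{2\lambda}(w)-v\|_d<\rho$ and $\delta_{2\lambda}(w)\le\varepsilon_k$. The monotonicity above gives $\|U_\lambda(w)-v\|_d\le2\rho$. By (10) for $2\lambda$,

$$\Theta_\lambda(w)\ge\Theta_{2\lambda}(w)+\inf_u\Big\{\lambda\|u-U_{2\lambda}(w)\|_d^2-\frac\lambda2\|u-v\|_d^2\Big\}\ge\Theta_{2\lambda}(w)-\lambda\rho^2.$$

Since $\min F_\lambda\le\min F_{2\lambda}$, this and (8) yield $\delta_\lambda(w)\le\varepsilon_k+\lambda\rho^2\le2\lambda\rho^2$. Thus (14) holds.

Next we count the calls. Lemma 3.2 gives $g\le\eta e^\kappa\sqrt{12\kappa}\le\eta e^{2\kappa}$. Since $\lambda_0\rho\ge\eta$, the initial $\lambda$ is at most $2e^{2\kappa}\lambda_0$. So $O(\kappa)$ values of $\lambda$ occur.

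For each value, Lemma 6.1 and (13) show that step 2 ends within $j$ iterations if $2(\lambda+L)\rho^2(8/9)^j\le\varepsilon_k$. We have $\lambda\rho^2/\varepsilon_k\le2e^{4\kappa}$ and $L\rho^2/\varepsilon_k\le e^{3\kappa}$. Hence $j=O(\kappa)$ suffices. Each iteration, including its test, uses at most three calls.

Finally, the output $u$ minimizes $m_w+\frac\lambda2\|\cdot-v\|_d^2$. The model $m_w\le F$ is $\eta$-strongly convex, and $m_w(u)\ge F(u)-\varepsilon_k$. This proves (15). □

**Lemma 6.3.** *If $F(u_k)-F(\bar z)\le3\kappa\eta$, then step 2.2 uses $O(\kappa^3T)$ calls and ends with $\|y-\bar z\|_d^2\le2e^{-\kappa}$.*

*Proof.* Write $\bar F=F(\bar z)$ and

$$V=F(y)-\bar F+\frac\eta2\|z-\bar z\|_d^2.$$

By strong convexity, initially $V\le6\kappa\eta$. As long as this bound holds, $y$, $z$ and $v$ have squared distance at most $12\kappa$ from $\bar z$, so Lemma 6.2 applies.

Add (15) for $u'=y$ to $\tau$ times (15) for $u'=\bar z$, and multiply by $\theta$. Using $y+\tau z=(1+\tau)v$ and $\theta\lambda=\eta T^2$, we find

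$$
\begin{aligned}
\theta(1+\tau)(F(u)-\bar F)+\frac{\theta\tau\eta}2\|u-\bar z\|_d^2
\le{}&\theta(F(y)-\bar F)+2\theta\varepsilon_k\\
&-\lambda_0\|u-v\|_d^2+\eta T(v-u,z-\bar z)_d.
\end{aligned}
$$

We also have the identity

$$\frac\eta2\|z+T(u-v)-\bar z\|_d^2=\frac\eta2\|z-\bar z\|_d^2-\eta T(v-u,z-\bar z)_d+\frac{\lambda_0}2\|u-v\|_d^2.$$

Add the two relations, and add $(1-\theta)(F(y)-\bar F)$ to both sides. By convexity, the updated value $V^+$ satisfies

$$(1+\theta\tau)V^+\le V+2\theta\varepsilon_k-\frac{\lambda_0}2\|u-v\|_d^2.$$

For $W=\max\{V-2T\varepsilon_k,0\}$ this gives

$$(1+\theta\tau)W^+\le\max\Big\{W-\frac{\lambda_0}2\|u-v\|_d^2,\,0\Big\}.$$

Thus $W$ does not increase, and the bound $V\le6\kappa\eta$ persists.

A step with $\lambda>\lambda_0$ has $\|u-v\|_d\ge\rho$. It lowers $W$ by at least $\eta/(2T)$ or makes it zero. After $12\kappa T$ such steps, $W=0$.

A step with $\lambda=\lambda_0$ divides $W$ by at least $1+\tau\ge e^{1/(2T)}$. After $4\kappa T$ such steps, $W\le6\kappa\eta e^{-2\kappa}$.

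One of these two counts is reached in step 2.2. At its end, therefore,

$$\frac\eta2\|y-\bar z\|_d^2\le V\le(6\kappa+2)\eta e^{-2\kappa}\le\eta e^{-\kappa}.$$

The number of calls follows from Lemma 6.2. □

It remains to control the outer iteration. An iterate could lie very close to a bound that is inactive at $\bar u$, which would make $\|\bar u-u_k\|_d$ large. We exclude this by including a centrality term in the error measure:

$$\Phi(u)=\sum_\pm\int\frac{1\pm\bar u}{1\pm u},\qquad
\Psi_k(u)=f(u)-f(\bar u)+\frac\eta2\Phi(u).$$

These quantities are used only in the analysis.

**Lemma 6.4.** *If $\Psi_k(u_k)\le20\eta$, then the hypothesis of Lemma 6.3 holds and $\Psi_k(u_{k+1})\le15\eta$.*

*Proof.* Write $\tilde t_\pm=\max\{t_\pm,1/4\}$. At each point, at most one of $t_\pm(u)$ is below $1/4$. Since $1\pm u_k\le2$,

$$\sum_\pm(\tilde t_\pm(u)-t_\pm(u))^2\ge\tfrac14(\Pi u-u)^2.\tag{16}$$

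Convexity and (2) give $f(u)\ge f(\Pi u)-G\|\Pi u-u\|_2$. Since $e^{\kappa/4}\ge(G/\eta)^2$, it follows that

$$f(u)+\frac\eta2e^{\kappa/4}\|\Pi u-u\|_2^2\ge f(\Pi u)-\frac\eta2.\tag{17}$$

We first bound $F$ from below. At most one of $\tilde t_\pm(u)$ exceeds 1, and it is at most $(1+|u-u_k|)/d$. Hence

$$\sum_\pm\log\tilde t_\pm(u)\le k\log4+\frac12+\frac{(u-u_k)^2}{2d}.$$

Together with (4), (16) and (17), this gives $F(u)\ge f(\bar u)-(2k+1)\eta$. On the other hand, $F(u_k)=f(u_k)\le f(\bar u)+20\eta$. Thus $F(u_k)-F(\bar z)\le(2k+21)\eta\le3\kappa\eta$.

Next set $\hat z=\Pi\bar z$ and $u^\sharp=(u_k+\bar u)/2$, so that $t_\pm(u^\sharp)\ge1/2$. We claim that

$$\sum_\pm\frac{t_\pm(u^\sharp)}{\tilde t_\pm(\bar z)}\ge\sum_\pm\frac{1\pm u^\sharp}{1\pm\hat z}-2\ge\frac12\sum_\pm\frac{1\pm\bar u}{1\pm\hat z}-2.\tag{18}$$

Where $\hat z=\bar z$, the first two sums coincide. Elsewhere, their terms for the violated bound coincide, and the other term of the second sum is at most $2/(3/2)<2$. The second inequality follows from $1\pm u^\sharp\ge(1\pm\bar u)/2$.

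Let $h(u)=f(u)+\frac\eta2\|u-u_k\|_d^2$. Convexity, the equation $\nabla F(\bar z)=0$, and (5), (16), (18) give

$$
\begin{aligned}
h(u^\sharp)-h(\bar z)
&\ge-\eta\sum_\pm\int\psi'(t_\pm(\bar z))\big(t_\pm(u^\sharp)-t_\pm(\bar z)\big)\\
&\ge\frac\eta2\Phi(\hat z)-4\eta+\eta e^{\kappa/4}\|\hat z-\bar z\|_2^2.
\end{aligned}
$$

Moreover,

$$\|\bar u-u_k\|_d^2\le\sum_\pm\int\frac{(\bar u-u_k)^2}{1\pm u_k}=\sum_\pm\int\frac{(1\pm\bar u)^2}{1\pm u_k}-2\le2\Phi(u_k).$$

Therefore $h(u^\sharp)\le f(\bar u)+\frac12\Psi_k(u_k)$. Using $h(\bar z)\ge f(\bar z)$ and (17), we conclude that

$$\Psi_k(\hat z)\le\tfrac12\Psi_k(u_k)+\tfrac92\eta\le\tfrac{29}2\eta.$$

On the range of $\Pi$ we have $1\pm u\ge4^{-(k+1)}$. There $\Psi_k$ is Lipschitz in $L^2$ with constant at most $G+16^{k+1}\eta\le17\cdot16^k\eta$. Lemma 6.3 gives

$$\|u_{k+1}-\hat z\|_2\le\|y-\bar z\|_d\le\sqrt2\,e^{-4(k+1)}.$$

Since $17\sqrt2\,e^{-4}<1/2$ and $16<e^4$, we obtain $\Psi_k(u_{k+1})\le\Psi_k(\hat z)+\eta/2\le15\eta$. □

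**Theorem 6.5.** *Let (A1) and (A2) hold on any measure space with $\mu(\Omega)=1$. For every $\varepsilon>0$, Algorithm 4.2 produces a strictly feasible iterate with $f(u_k)-f(\bar u)\le\varepsilon$ after at most*

$$C\Big(1+\Big(\frac L\varepsilon\Big)^{p/(6-p)}\Big)\log^4\Big(2+\frac G\varepsilon\Big)$$

*calls. The constant $C$ is absolute, and in every call $P$ is a multiplication operator.*

*Proof.* Write $\eta_k=G(3/4)^k$. Since $\Phi(0)=2$, (2) gives $\Psi_0(u_0)\le2\eta_0$. If $\Psi_k(u_k)\le20\eta_k$, then Lemma 6.4 gives

$$\Psi_{k+1}(u_{k+1})\le\Psi_k(u_{k+1})\le15\eta_k=20\eta_{k+1}.$$

By induction, $f(u_k)-f(\bar u)\le20\eta_k$ for all $k$.

Let $\Lambda=\log(2+G/\varepsilon)$. Only the $O(\Lambda)$ phases with $20\eta_k>\varepsilon$ are needed, and in each of them $\kappa=O(\Lambda)$. Since $r\ge2$, Lemma 6.3 bounds the cost of such a phase by

$$O\big(\Lambda^3+\Lambda^4(L/\eta_k)^{1/r}\big).$$

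The second terms form a geometric sequence with ratio at least $(4/3)^{1/5}$. Summation and $1/r=p/(6-p)$ complete the proof. □

The theorem also has a finite-dimensional consequence.

**Corollary 6.6.** *Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite with $A_{ii}\le1$. Then $b^Tx+\frac12x^TAx$ can be minimized over $[-1,1]^n$ to additive error $\varepsilon$ with*

$$O\Big(\big(1+n^{2/5}\varepsilon^{-1/5}\big)\log^4\Big(2+\frac{n^2+n\|b\|_\infty}\varepsilon\Big)\Big)$$

*products with $A$ and solves with $A$ plus a positive diagonal matrix.*

*Proof.* Take the uniform measure on $\{1,\dots,n\}$, $H=nA$, $c=nb$ and $\alpha=0$. Since $x^TAx\le(\sum_i|x_i|)^2$, condition (1) holds with $p=1$ and $L=n^2$. □

For $\|A\|=1$ and fixed $\varepsilon$, this is $n^{2/5}$ up to logarithms. The standard bounds for path following and for accelerated gradients are both of order $\sqrt n$ in this case.

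## 7. Optimality of the convergence exponent

In this section $\mu$ has no atoms, as is the case for normalized Lebesgue measure on a domain. By Lyapunov's theorem [13, Thm. 5.5], the range of a finite family of finite atomless real measures is convex. Consequently, given finitely many $L^2$-functions and a measurable set, there is a function with values $\pm1$ on that set, and zero elsewhere, that is orthogonal to all of them.

**Theorem 7.1.** *Let $\mu$ be atomless, $p\in[1,2]$, $L>0$ and $N\ge1$. Set*

$$\varepsilon_N=2^{-15}L(N+1)^{-(6/p-1)},$$

*and fix a constant $\alpha\in[0,\varepsilon_N]$. Consider any deterministic algorithm that makes at most $N$ calls and returns $\hat u\in\mathcal B$. There are $c$ with $\|c\|_2\le L$ and $H$ satisfying (A2) such that*

$$f(\hat u)-f(\bar u)\ge\varepsilon_N.$$

*If the algorithm uses only $P=0$, the same statement holds with $1+2/p$ in place of $6/p-1$.*

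*Proof.* We may assume that exactly $N$ calls are made. Put $K=N+1$ and $J=64K^2$. Divide $\Omega$ into layers $\Omega_0,\dots,\Omega_K$, each consisting of $J+1$ cells of equal measure $\zeta$. With $m=J\zeta$ we have

$$m\ge\frac1{3K},\qquad\zeta\ge\frac1{192K^3}.$$

In layer $j$ we shall choose a function $\xi_j$ of modulus $m^{-1/2}$ on $J$ cells and zero elsewhere. For $1\le j\le N$ we also choose a function $\chi_j$ of modulus $\zeta^{-1/2}$ on the remaining cell and zero elsewhere, and a number $\beta_j\in[-1,1]$. Fix $\xi_0$ in advance, and set $\chi_0=\chi_K=0$ and $\beta_0=0$. The instance is

$$b_j=\xi_j+\beta_j\chi_j,\qquad a_j=b_{j-1}-\xi_j+\chi_j,$$

$$H_j=\omega\sum_{i=1}^j\langle a_i,\cdot\rangle a_i,\qquad H=H_K,\qquad
c=-\frac{\omega\sqrt m}K\,\xi_0,\qquad\omega=\frac{L\zeta^\gamma}8.$$

The function $\chi_j$ will prevent call $j$ from revealing layer $j+1$. Because its support is small, it has little effect on feasible points.

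*Answering the calls.* Let $(P,w)$ be call $j$, and let $s_1,\dots,s_{j-1}$ be the earlier solutions. Put

$$R=(I+PH_{j-1})^{-1},\qquad M=RP=P^{1/2}(I+P^{1/2}H_{j-1}P^{1/2})^{-1}P^{1/2}.$$

The operator $M$ is self-adjoint and positive semidefinite. On each cell of $\Omega_j$, choose a function of modulus $\zeta^{-1/2}$ that is orthogonal to

$$s_1,\dots,s_{j-1},\qquad Rw,\qquad Mb_{j-1}.$$

Among these $J+1$ functions, let $\chi_j$ maximize $\langle\chi,M\chi\rangle$. Let $\xi_j$ be $J^{-1/2}$ times a signed sum of the other $J$. Averaging over all signs shows that they can be chosen so that

$$\langle\xi_j,M\xi_j\rangle\le\langle\chi_j,M\chi_j\rangle.$$

Define

$$\sigma_1=\langle\xi_j,M(\xi_j-\chi_j)\rangle,\qquad\sigma_2=\langle\chi_j,M(\chi_j-\xi_j)\rangle.$$

Then $\sigma_2-\sigma_1\ge0$ by the choice of signs, and $\sigma_2+\sigma_1\ge0$ because $M\ge0$. Hence there is $\beta_j\in[-1,1]$ with $\sigma_1=\beta_j\sigma_2$.

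We answer the call with $s_j=(I+PH_j)^{-1}w$ and $H_js_j$. With $t=\omega\langle a_j,s_j\rangle$,

$$s_j=Rw-tMb_{j-1}+tM(\xi_j-\chi_j).$$

The orthogonality conditions give

$$\langle b_j,s_j\rangle=t(\sigma_1-\beta_j\sigma_2)=0.\tag{19}$$

After the algorithm has returned $\hat u$, choose $\xi_K$ orthogonal to $s_1,\dots,s_N$ and $\hat u$.

For $i>j$, both $\xi_i$ and $\chi_i$ are orthogonal to $s_j$. Together with (19), this shows that $\langle a_i,s_j\rangle=0$ for all $i>j$. Hence $Hs_j=H_js_j$, and every answer is exact for the final operator $H$.

*Verification of (A2).* Each $a_j$ is a sum of at most four of the functions $\xi_i,\chi_i$, with coefficients in $[-1,1]$. Each of these functions occurs in at most two of the $a_j$. They have disjoint supports, and their squared $L^{p'}$-norms are at most $\zeta^{-\gamma}$. Summing over their supports $Z$ and using $p\le2$, we obtain

$$\langle v,Hv\rangle\le8\omega\zeta^{-\gamma}\sum_Z\|v1_Z\|_p^2\le L\|v\|_p^2.$$

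Also $\|c\|_2\le\omega\le L$.

*The error of the output.* The point $u^\circ=\sqrt m\sum_{j=0}^K\xi_j$ is feasible and orthogonal to every $a_j$. Therefore

$$f(\bar u)\le f(u^\circ)\le-\omega m/K+\alpha/2.$$

On the other hand,

$$\sum_{j=1}^Ka_j=\xi_0-\xi_K+\sum_{j=1}^N(1+\beta_j)\chi_j.$$

Let $t=\langle\xi_0,\hat u\rangle/\sqrt m$, so that $t\le1$. Feasibility gives $|\langle\chi_j,\hat u\rangle|\le\sqrt\zeta=\sqrt m/(8K)$. It follows that $\sum_j\langle a_j,\hat u\rangle\ge\sqrt m\,(t-1/4)$. By the Cauchy–Schwarz inequality,

$$f(\hat u)\ge\frac{\omega m}K\Big(\frac12\max\{t-\tfrac14,0\}^2-t\Big)\ge\frac{\omega m}K\Big(\frac9{32}-1\Big).$$

The last step holds because the bracket decreases in $t$ for $t\le1$. Consequently,

$$f(\hat u)-f(\bar u)\ge\frac{3\omega}{32K^2}-\frac\alpha2\ge2^{-14}LK^{-2-3\gamma}-\frac\alpha2\ge\varepsilon_N.$$

*The case $P=0$.* Now $s_j=w$ in call $j$. Set all $\chi_j=0$, and choose $\xi_j$ orthogonal to $s_1,\dots,s_j$ for $j\le N$. Then (19) holds directly. All supports have measure $m$, so we may take $\omega=Lm^\gamma/8\ge L/(24K^\gamma)$. The same error estimate gives the lower bound $2^{-8}LK^{-2-\gamma}-\alpha/2$. Since $2+\gamma=1+2/p$, the proof is complete. □

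The theorem allows small positive $\alpha$. By § 2, it therefore covers the affine-scaling equation of [16] for all choices of $d$ and $e$, as well as barrier and semismooth Newton systems. A method that solves several systems in one iteration is charged for each of them.

## 8. Conclusions and future work

For convex quadratic problems satisfying (1) on an atomless measure space, the optimal convergence exponent of deterministic algorithms in the model of Definition 2.2 is $6/p-1$. A trust-region interior-point method with affine scaling attains it up to logarithms, uniformly in the mesh. For every $p<2$, it exceeds the exponent of every deterministic gradient method. Thus smoothing, which underlies local superlinear convergence, also gives Newton systems a global advantage. This advantage persists for unregularized and degenerate problems.

The lower bound concerns deterministic algorithms and the whole class (1). Randomization, or further knowledge of a particular differential operator, may allow faster convergence. We have not optimized the logarithmic factors or tested the algorithm numerically. The optimal exponents for smoother kernels, and for the nonconvex objectives admitted in [16], are not determined here.

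## 9. Appendix

*Proof of Lemma 3.1.* For $t\ge1/2$, the derivative of $\log\psi''$ has modulus $2/t\le4$. On $(1/4,1/2)$ it equals $-\kappa$, and below $1/4$ it vanishes. This gives the Lipschitz property and the bounds on $\psi''$.

For $t\ge1/2$, both (4) and (5) are equalities.

On $[1/4,1/2]$ we have $2/t\le8\le\kappa$, so $\psi''(t)\ge t^{-2}$. Integration from $1/2$ gives $-\psi'(t)\ge1/t$ and $\psi(t)\ge-\log t$. Since $t'\ge t$, both inequalities follow on this interval.

For $t<1/4$, the function $\psi$ is quadratic, and

$$-\psi'(t)\ge4+4e^{\kappa/4}(\tfrac14-t).$$

Integration from $1/4$ proves (4). For (5), multiply by $t'-t=(t'-\frac14)+(\frac14-t)$ and discard the two nonnegative cross terms. □
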